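# Who Moved the Aggregate? An Exact Folk Theorem for AI-Guided Populations

Claude

*Autonomous unpublished manuscript*

## Abstract

When a few AI systems instruct large populations of clients, they play a game with one another in which only aggregate behavior is visible. Shaki, Hartman, Kraus and Aumann (2026) proved that, when this game is repeated, every feasible payoff vector strictly above the pure minmax can be approximated by $\epsilon$-equilibria. We remove both errors for targets in the relative interior of the feasible set, assuming patient providers who observe the aggregate exactly. In every base game, each such target strictly above the pure minmax is an exact Nash equilibrium payoff. If no two providers have equivalent utilities, the equilibrium can be made perfect, and exceeding the mixed minmax suffices. If no two have exactly opposite utilities, exact Nash equilibria exist above a long-run minmax, which can be lower still. The last two thresholds are optimal, and exactness can fail on the boundary of the feasible set. We also characterize, in every game, the payoffs sustainable by $\epsilon$-equilibria.

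## 1 Introduction

A long-run agreement is usually enforced by making whoever breaks it pay. This is hard when the parties act through other people. Suppose that several large language models (LLMs) advise the members of a population. A change in the population's behavior shows that some model changed its advice, but need not show which one.

Shaki et al. (2026) formalized this interaction as a *meta-game* among guidance providers and proved a folk theorem for it. Their theorem leaves three gaps. A provider may still gain a little by deviating, and the target payoff is only approximated. Exact incentives after a deviation are not established. Finally, there is no converse, so the set of sustainable payoffs is not determined.

The first two gaps have a common cause. To tell deviators apart, providers make random test moves. In an exact equilibrium, a provider must be indifferent about making them. It must also be deterred from a continuum of other moves, many of which look just like deviations by someone else. We show that bounded functions of the aggregate can supply all of these incentives.

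**Contributions.** Throughout, the aggregate is publicly observed without noise.

- **Exact Attribution.** After an arbitrarily small perturbation of play, each provider can be given a bounded score that controls its incentives. No unilateral deviation by another provider changes the expectation of that score.
- **An Exact Folk Theorem.** For patient providers, every vector in the relative interior of the feasible set that is strictly above the pure minmax is a Nash equilibrium payoff. If no two utilities are equivalent, we obtain perfect public equilibria strictly above the mixed minmax. If no two are opposite, we obtain Nash equilibria strictly above the long-run minmax. No public randomization device or message channel is assumed.
- **Matching Converses.** The last two thresholds cannot be lowered. In every game, the payoffs sustainable in the approximate sense of Shaki et al. are exactly the feasible vectors weakly above the long-run minmax.

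### 1.1 Related Work

Our results draw on folk theorems with public monitoring, on moral hazard in teams, and on secret correlation.

The closest results are those of Shaki et al. (2026) and of Laclau and Tomala (2017). From the former we take the model, the use of extreme test moves, and the idea of clearing a suspect. The latter characterize limit perfect equilibrium payoffs for compact action sets and deterministic public signals, in *pure* strategies. Claim 2 below shows that pure strategies miss an open set of the payoffs we sustain.

Fudenberg, Levine and Maskin (1994) allow mixing, but assume finitely many actions and signals, together with rank conditions. Applying their theorem to a discretized meta-game leaves deviations off the grid uncontrolled. We use their method of moving continuation payoffs along tangent hyperplanes, which builds on Abreu, Pearce and Stacchetti (1990) and was extended to lower-dimensional sets by Fudenberg, Levine and Takahashi (2007). Our attribution lemma replaces the rank conditions and holds for all client shares. The non-equivalence condition, and the saddle-point treatment of two opposed players, come from Abreu, Dutta and Smith (1994).

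In static partnerships with deterministic output, Legros and Matthews (1993) obtain near-efficiency by having one partner take an inefficient action with small probability. Our lemma develops this idea for multidimensional actions, mixed targets and arbitrary incentives. One auxiliary step uses statistical reviews in the manner of Radner (1985); see also Capitaine et al. (2026).

Imperfect monitoring can let punishers correlate secretly and push an opponent below its mixed minmax (Gossner and Tomala 2007; Gossner and Hörner 2010). We show that, with no opposed providers, any such punishment can support exact equilibria even though deviations are anonymous. Our example uses the key exchange of Alpern and Schneider (1983). Our converse uses a variant of jointly controlled lotteries (Aumann and Maschler 1995).

## 2 Model

We use the model of Shaki et al. in reduced form and, like them, call the providers LLMs. All functions and strategies are Borel measurable.

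**Base Game and Client Populations.** The base game has finitely many roles $i$, with finite action sets $A_i$ and utilities $u_i$, extended multilinearly to mixed actions. Each role is filled by a unit mass of randomly matched clients. The set of LLMs is $L=\{1,\dots,k\}$, with $k\ge2$. LLM $j$ guides a share $p_i^j\ge0$ of role $i$, where $\sum_jp_i^j=1$.

**Meta-Actions.** We identify a meta-action of $j$ with the masses $z_j(i,a)$ of its role-$i$ clients who play $a$. It ranges over the polytope
$$Z_j=\prod_i p_i^j\,\Delta(A_i).$$
A profile $z=(z_1,\dots,z_k)$ produces the *aggregate* $y=\sum_jz_j$, which lies in $Y=\prod_i\Delta(A_i)$.

A mixed meta-action $\alpha_j$ is a distribution on $Z_j$, and different LLMs randomize independently. We write $\mathbb E_\alpha[\,\cdot\mid z_j]$ for the expectation when $j$ plays $z_j$ and the others follow $\alpha$. Here $z_j$ need not lie in the support of $\alpha_j$.

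**LLM Utilities.** LLM $j$ receives the total payoff of its clients,
$$U_j(z)=\sum_i\sum_{a\in A_i}z_j(i,a)\,u_i(a,y_{-i}).\tag{1}$$
This is a polynomial in $z$. Let $U=(U_j)_{j\in L}$ and $B=\max_j(\max U_j-\min U_j)$.

Two distinct LLMs $j,h$ are *aligned* if $U_j=cU_h+d$ for constants $c>0$ and $d$. They are *opposed* if this holds with $c<0$.

**Repeated Interaction.** After each period, an LLM knows its own meta-action and the aggregate, and nothing else. We take it as an assumption that the aggregate is public; the proof of Shaki et al. also works with a public aggregate. Payoffs are $(1-\delta)\mathbb E\sum_{t\ge0}\delta^tU_j(z^t)$.

A strategy is *public* if it depends only on past aggregates. A *perfect public equilibrium* (PPE) is a profile of public strategies whose continuation after every sequence of aggregates is a Nash equilibrium. Deviations may always use private histories.

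## 3 One-Shot Meta-Games

We first determine what one observation of the aggregate can do for incentives. The proofs for this section and the next are in the appendix.

Call a mixed meta-action *simple* if its support is finite and any two support points differ by a rational vector. Pure meta-actions are simple. The points of $Z_j$ that differ from a fixed vertex by a rational vector are dense in $Z_j$. Hence any mixed meta-action can be rounded to a simple one with a uniformly small effect on payoffs.

**Lemma 1 (Attribution).** *Let $J\subseteq L$, let $\beta_j$ be simple for $j\in J$, and let $q>0$. There are finitely supported $\alpha_j$, $j\in J$, each within total variation distance $q$ of $\beta_j$, with the following property.*

*Fix any finitely supported $\alpha_h$ for $h\notin J$, any $j\in J$, and any bounded $\varphi:Z_j\to\mathbb R$ with mean zero under $\alpha_j$. Then there is a bounded score $g:Y\to\mathbb R$ such that:*

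1. *$\mathbb E_\alpha[g(y)\mid z_j]\le\varphi(z_j)$ for all $z_j\in Z_j$, with equality on the support of $\alpha_j$.*
2. *$\mathbb E_\alpha[g(y)\mid z_h]=0$ for all $h\in J\setminus\{j\}$ and all $z_h\in Z_h$.*

We call such a profile $\alpha_J$ *attributable*. By the first property, $\mathbb E_\alpha g=0$.

**Example.** Suppose the LLMs share one two-action role equally. Rescale so that each contributes a mass $z_h\in[0,1]$ of defectors. Let $h$ play $1$ with probability $q_h$ and $0$ otherwise, where the $q_h$ are small, positive and distinct. Extend a mean-zero function $\varphi$ on $[0,1]$ to the line by
$$\Phi(s+1)=-\frac{1-q_j}{q_j}\,\Phi(s).$$
Averaging over $j$'s draw sends $\Phi$ to zero, whatever the others play. Averaging over the draw of $h\ne j$ multiplies $\Phi$ by $1-q_h/q_j$. So $g=\Phi/\prod_{h\ne j}(1-q_h/q_j)$ is a valid score.

The general proof follows this pattern. It makes each LLM's averaging operator invertible on the kernel of every other LLM's operator.

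## 4 The Repeated Setting

Inequalities between vectors, including strict ones, are meant in every coordinate.

**Definition 1 (Feasibility).** The feasible set $F$ is the convex hull of the vectors $U(z)$. Its interior relative to its affine hull is $\operatorname{ri}F$. We write $F_{\ge x}=\{r\in F:r\ge x\}$.

**Definition 2 (Minmax payoffs).** The *pure minmax* is $\mathrm{IR}_j=\min_{z_{-j}}\max_{z_j}U_j(z)$. For $T\ge1$, let
$$v_j^T=\inf_{\sigma_{-j}}\sup_{\sigma_j}\ \frac1T\,\mathbb E\sum_{t=1}^TU_j(z^t),$$
where the strategies are those of the $T$-period game and need not be public. The *mixed minmax* is $v_j=v_j^1$. The *long-run minmax* is $v_j^\infty=\inf_Tv_j^T$.

Thus $v^\infty\le v\le\mathrm{IR}$.

**Definition 3 (Approximate sustainability).** A vector $r$ is *approximately sustainable* if, for every $\epsilon>0$, some strategy profile is an $\epsilon$-equilibrium with payoff within $\epsilon$ of $r$ for all $\delta$ close enough to $1$.

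The theorem of Shaki et al. says that every feasible $r>\mathrm{IR}$ is approximately sustainable. Our main result is the following.

**Theorem 1 (Exact Folk Theorem for LLMs).** *Fix any base game and client shares, and let $r\in\operatorname{ri}F$. For all $\delta$ close enough to $1$:*

- *(a) If $r>\mathrm{IR}$, then $r$ is the payoff of a Nash equilibrium.*
- *(b) If no two LLMs are aligned and $r>v$, then $r$ is the payoff of a PPE.*
- *(c) If no two LLMs are opposed and $r>v^\infty$, then $r$ is the payoff of a Nash equilibrium.*

**Theorem 2 (Characterization).** *With limits taken in Hausdorff distance as $\delta\to1$:*

- *(a) In every game, the set of approximately sustainable vectors is $F_{\ge v^\infty}$.*
- *(b) If no two LLMs are aligned and some feasible vector is $>v$, the set of PPE payoffs converges to $F_{\ge v}$.*
- *(c) If no two LLMs are opposed and some feasible vector is $>v^\infty$, the set of Nash equilibrium payoffs converges to $F_{\ge v^\infty}$.*

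If $F$ has full dimension, no pair is aligned or opposed. The condition on alignment in part (b) cannot simply be dropped. Give each role its own LLM in the three-player common-interest example of Fudenberg and Maskin (1986). There $v=0$, but every perfect equilibrium pays at least $1/4$.

When $F$ has full dimension, Theorem 1(a) can also be derived by using the $\epsilon$-equilibria of Shaki et al. as an off-path threat. That shortcut does not give perfection. It is also unavailable when the LLMs cannot all be made worse off together, as in constant-sum games.

**Boundary Payoffs.** Many boundary points, including efficient ones, are also attained exactly.

**Claim 1.** *If $r'\in\operatorname{ri}F$ satisfies the hypotheses of a part of Theorem 1, then the conclusion of that part holds for every feasible $r>r'$.*

Some restriction at the boundary is unavoidable. LLMs 1 and 2 each guide half of the *workers*, who earn $1$ by defecting and $0$ otherwise. LLM 3 guides the *judges*, who may abstain, blame 1, or blame 2. A judge loses $1$ if the worker defects, and a further $2$ for blaming anyone. Each LLM $j\in\{1,2\}$ also guides its own single-action role, which earns $-1$ if $j$ is blamed, $2$ if the other is blamed, and $0$ otherwise.

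Let $d_j\in[0,\frac12]$ be $j$'s mass of defectors and $t_j$ the mass of judges who blame $j$. Then
$$U_1=d_1-t_1+2t_2,\qquad U_2=d_2-t_2+2t_1,\qquad U_3=-d_1-d_2-2t_1-2t_2.$$

**Claim 2.** *In this game $F$ has full dimension, and $0$ is feasible with $0>\mathrm{IR}$. The vector $0$ is a limit of PPE payoffs, but is not a Nash equilibrium payoff for any $\delta$. Every pure-strategy PPE gives LLMs 1 and 2 a total of at least $\frac12$.*

**The Three Thresholds.** Consider five roles, each with actions $\{0,1\}$. LLM 1 guides roles 1 and 2, LLM 2 guides role 3, and LLM 3 guides role 4. LLMs 1 and 2 share role 5 equally. Let $u_1=a_4$, $u_3=a_1$ and $u_2=u_5=0$. Let $u_4=-1$ if $a_1=a_2=a_3\ne a_4$, and $u_4=0$ otherwise.

**Claim 3.** *In this game $\mathrm{IR}_3=-\frac18$, $v_3=-\frac14$ and $v_3^\infty=-\frac12$. All three levels are $0$ for LLMs 1 and 2. The vector $(\frac12,\frac12,-t)$ is interior to $F$ for $0<t<1$.*

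For patient LLMs, $t=\frac15$ therefore gives a PPE payoff, and $t=\frac25$ gives a Nash equilibrium payoff that no PPE attains. Both lie below $\mathrm{IR}_3$.

**Proof Idea.** The LLMs keep track of a promised payoff vector $w$ in a small ball around $r$. When $w$ nears the boundary in a direction $\lambda$, they play a profile whose payoff lies further out in that direction. This pushes the next promise back inside. Incentives come from the scores of Lemma 1, which are paid by moving the promise orthogonally to $\lambda$.

The difficult directions are those in which orthogonal moves cannot affect some LLM. For part (b), we let such LLMs play stage best responses. For part (a), we make them indifferent. This can push the promise out of the ball, but only after an aggregate that proves some LLM innocent. We then stop providing incentives to that LLM and continue in a larger ball. For part (c), an unexpected aggregate triggers a finite block of play that punishes all such LLMs at once.

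**Construction.** Assume the hypotheses of one part of Theorem 1. Since $r_j>v_j^\infty\ge\min U_j$, no $U_j$ is constant. Let $V$ be the linear span of $F-r$, with the Euclidean norm. Fix $\eta>0$ such that

- the closed ball of radius $4\eta$ around $r$ in $r+V$ lies in $F$, and
- each $r_j$ exceeds the threshold of that part by at least $4\eta$.

Let $S\subseteq L$ be a set of *suspects* and $\lambda\in V$ a unit vector. A *plan* for $(S,\lambda)$ consists of a finitely supported profile $\alpha$ and bounded maps $f:Y\to V$ and $e:Y\to\mathbb R^k$. It is of one of three kinds.

- A *plain* plan has $e=0$ and no further data.
- A *clearing* plan has $e=0$. It names an LLM $l\in S$ and a set of aggregates that *clear* $l$. This set has probability zero whenever all LLMs other than $l$ follow $\alpha$.
- A *block* plan names a $T$-period strategy profile, the *block*, and a set of aggregates that *trigger* it. This set has probability zero under $\alpha$, and $e$ vanishes outside it.

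A plan must satisfy the following conditions.

**(P1)** $\mathbb E_\alpha[U+f]=r$, and $\mathbb E_\alpha[U_j+f_j+e_j\mid z_j]\le r_j$ for all $j\in S$ and $z_j\in Z_j$.

**(P2)** $\langle\lambda,f(y)\rangle\le-\eta$ for every $y$ that clears no one.

**(P3)** For a block plan and all $\delta$ close enough to $1$,
$$\mathbb E\sum_{t=1}^T\delta^t\big(U_j(z^t)-w_j\big)\le e_j(y).$$
This is required for every triggering $y$, every $j\in L$, every strategy of $j$ against the block, and every $w\in r+V$ with $|w-r|\le\eta$.

**Lemma 2.** *A plan exists for every $(S,\lambda)$. Under the hypotheses of part (b), it can be chosen plain.*

Put $\rho_S=\eta/(|S|+2)$, and let $W_S$ be the closed ball of radius $\rho_S$ around $r$ in $r+V$. Take a plan for $(S,\lambda)$ and let $w=r+\rho_S\lambda$. By (P2), every non-clearing $y$ satisfies $\langle w-r,w-r+f(y)\rangle\le\rho_S(\rho_S-\eta)\le-\rho_S^2$. Since $f$ is bounded,
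$$\langle w-r,\;w-r+f(y)\rangle\le-\rho_S^2/2\quad\text{for all non-clearing }y\tag{2}$$
holds for all $w$ in an open neighborhood of $r+\rho_S\lambda$.

Finitely many of these neighborhoods cover the boundary of $W_S$. Assign to each $w\in W_S$ the plan of the first neighborhood containing it. The remaining points are bounded away from the boundary; assign any one of these plans to them. Only finitely many plans are used, and none depends on $\delta$.

**Strategy Profile.** The public state is a pair $(S,w)$ with $w\in W_S$, initially $(L,r)$. Let $\kappa=(1-\delta)/\delta$. In state $(S,w)$, the LLMs use the assigned plan as follows.

1. They play $\alpha$ for one period and observe $y$.
2. If $y$ triggers a block, they play the block, ignoring all earlier history.
3. If $y$ clears $l$, they remove $l$ from $S$.
4. They replace $w$ by $w'=w+\kappa\,(w-r+f(y))$.

**Extensions.** The proofs of the theorems use formula (1), beyond continuity, only to handle aligned or opposed pairs. When there are no such pairs, both theorems hold for arbitrary continuous utilities $U_j$ on $\prod_hZ_h$. In that case the providers need not maximize client welfare.

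## 5 Discussion and Future Work

When no two providers are aligned, anonymity does not shrink the perfect folk theorem: individual rationality in the usual mixed sense is still the right condition. For Nash equilibrium, anonymity can enlarge the payoff set, because the aggregation that hides a deviator can also hide the punishers' coordination.

**Patience.** The exact equilibria depend on $\delta$, unlike the profiles in Definition 3. The scores are bounded but may be large, and we give no explicit bound on the patience required.

**Noisy Aggregates.** The scores use the exact value of $y$. Noise can destroy folk theorems in large games (Pai, Roth and Ullman 2014). We have not determined how much noise a fixed set of providers can tolerate.

**The Long-Run Minmax.** We give no one-shot formula for $v^\infty$. As the proof of Claim 3 suggests, it depends on which roles the punishers can use to communicate.

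## A Omitted Proofs

### A.1 One Shot

For a finitely supported distribution $\mu$ on a Euclidean space, let $I_\mu$ be the convex hull of its support, and define
$$(M_\mu f)(s)=\sum_x\mu(x)f(s+x).$$
These operators commute with each other and with the translations $(\tau_cf)(s)=f(s+c)$. We write $\|\cdot\|$ for the supremum norm.

**Lemma 3 (Extension).** *Let $K\subseteq K'$ be compact convex polytopes, with $K$ possibly empty. Let $f_0$ be bounded on the whole space and $g$ bounded on $K'$, with $M_\mu f_0=g$ on $K$. Then there is $f$ such that $f=f_0$ on $K+I_\mu$, $M_\mu f=g$ on $K'$, and $\|f\|\le C(\|f_0\|+\|g\|)$. The constant $C$ depends only on $\mu$, $K$ and $K'$.*

*Proof.* The set $K$ is the intersection of $K'$ with finitely many closed half-spaces. Removing them one at a time reduces the claim to the case $K=\{s\in K':\langle n,s\rangle\le c\}$.

Let $x^*$ be a vertex of $I_\mu$ maximizing $\langle n,\cdot\rangle$. For $s\in K'\setminus K$, the point $s+x^*$ lies outside $K+I_\mu$. We change $f_0$ only at these points, setting
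$$f(s+x^*)=\frac1{\mu(x^*)}\Big(g(s)-\sum_{x\ne x^*}\mu(x)f(s+x)\Big).$$

To see that this defines $f$, choose $\theta$ with $\langle\theta,x^*-x\rangle\ge1$ for all other support points $x$. Cut $K'\setminus K$ into the finitely many slabs $m\le\langle\theta,s\rangle<m+1$, $m\in\mathbb Z$, and treat them in increasing order. Each value on the right side is either never changed or was set in an earlier slab. There are finitely many steps, each linear and bounded, which gives measurability and the norm bound. ∎

Now work on the real line. Let $\mathcal B$ be the space of functions that are bounded on bounded sets, and let $N_\mu$ be the kernel of $M_\mu$ in $\mathcal B$. Write $\mu\perp\nu$ if $M_\nu$ restricts to a bijection of $N_\mu$.

**Lemma 4.** *Let $\mu,\nu,\omega$ be finitely supported distributions on $\mathbb R$.*

1. *$M_\mu$ maps $\mathcal B$ onto $\mathcal B$. Every bounded function on $I_\mu$ with $\mu$-mean zero has a unique extension in $N_\mu$.*
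2. *If $\mu\perp\nu$, then $\nu\perp\mu$.*
3. *If $\mu\perp\nu$, then $\mu\perp(1-q)\nu+q\omega$ for all small $q>0$.*
4. *If $M_\mu=\tau_aP(\tau_c)$ and $M_\nu=\tau_bQ(\tau_c)$ for coprime real polynomials $P,Q$, then $\mu\perp\nu$.*

*Proof.* (1) For surjectivity, apply Lemma 3 along $\emptyset\subset[-1,1]\subset[-2,2]\subset\cdots$. The resulting functions stabilize on each bounded set. For the extension, do the same with $g=0$, starting from $K=\{0\}$.

Uniqueness is clear if $\mu$ is a point mass. Otherwise let $I_\mu=[a,b]$, and let $\gamma$ be the least distance between support points. If $f\in N_\mu$ vanishes on $[a,b+t]$ with $t\ge0$, the equations $M_\mu f(s)=0$ for $t<s\le t+\gamma$ show that it vanishes on $[a,b+t+\gamma]$. The same argument works to the left.

(2) Injectivity in either direction means $N_\mu\cap N_\nu=\{0\}$. For surjectivity, take $g\in N_\nu$ and choose $f_0\in\mathcal B$ with $M_\mu f_0=g$. Then $M_\nu f_0\in N_\mu$, so $M_\nu f_0=M_\nu f_1$ for some $f_1\in N_\mu$. Hence $f_0-f_1\in N_\nu$ and $M_\mu(f_0-f_1)=g$.

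(3) By (1), $N_\mu$ is a Banach space under the supremum norm on $I_\mu$. By uniqueness and the bound in Lemma 3, each translation is a bounded operator on it. So $M_\nu$ and $M_\omega$ are bounded on $N_\mu$. The bijective bounded operators on a Banach space form an open set, so $M_\nu+q(M_\omega-M_\nu)$ is bijective for small $q$.

(4) Choose polynomials with $P'P+Q'Q=1$. Since $P(\tau_c)$ vanishes on $N_\mu$, the operator $\tau_{-b}Q'(\tau_c)$ inverts $M_\nu$ there. ∎

**Proof of Lemma 1.** Let $X_j$ consist of the support of $\beta_j$ and the vertices of $Z_j$. Let $\widehat X_j\supseteq X_j$ be the product of the coordinate projections of $X_j$, a finite set. Choose a rational vector $\theta^*$ such that $\langle\theta^*,\cdot\rangle$ is injective on each $\widehat X_j$. Let $\Theta$ consist of $\theta^*$ and the coordinate vectors. For a distribution $\mu$ on $Z_j$, let $\mu^\theta$ be the law of $\langle\theta,z_j\rangle$.

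*Step 1: Coprime weights.* Since the $\beta_j$ are simple, there is a common $c>0$ such that
$$M_{\beta_j^\theta}=\tau_{a_{j\theta}}P_{j\theta}(\tau_c)\qquad(j\in J,\ \theta\in\Theta).$$
Here $a_{j\theta}$ is the least point in the support of $\beta_j^\theta$, and $P_{j\theta}$ is a polynomial with $P_{j\theta}(0)\ne0$.

Perturb the weights of the $\beta_j$ one LLM at a time, keeping the supports. The polynomials already fixed have finitely many complex roots $\zeta$, all nonzero. Each $P_{j\theta}(\zeta)$ is linear in the weights of $\beta_j$ and nonzero at point masses. It therefore vanishes only on a nowhere dense set of weights. So arbitrarily small perturbations make $P_{j\theta}$ and $P_{h\theta}$ coprime for all $j\ne h$ and all $\theta$. By Lemma 4(4), $\beta_j^\theta\perp\beta_h^\theta$.

*Step 2: Test moves.* Again one LLM at a time, mix $\beta_j$ with a small positive weight of the uniform distribution on the vertices of $Z_j$. By Lemma 4(2) and 4(3), small enough weights preserve all the finitely many relations. We obtain $\alpha_j$, within distance $q$ of the original $\beta_j$, with support $X_j$ and with
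$$\alpha_j^\theta\perp\alpha_h^\theta\quad(j\ne h),\qquad I_{\alpha_j^\theta}=\langle\theta,Z_j\rangle.$$

*Step 3: Reduction to one dimension.* Fix $j$ and $\varphi$. Define $\psi_\theta$ on the interval $\langle\theta,Z_j\rangle$ as follows. Outside $\langle\theta,X_j\rangle$ it equals $-2\|\varphi\|$. At $\langle\theta,x\rangle$ with $x\in X_j$, it equals $\varphi(x)$ if $\theta=\theta^*$, and $0$ otherwise. Each $\psi_\theta$ has mean zero under $\alpha_j^\theta$.

If $z_j\notin X_j$, then $\langle\theta,z_j\rangle\notin\langle\theta,X_j\rangle$ for some $\theta\in\Theta$. Indeed, a coordinate vector works if $z_j\notin\widehat X_j$, and $\theta^*$ works otherwise. Hence
$$\sum_{\theta\in\Theta}\psi_\theta(\langle\theta,z_j\rangle)\le\varphi(z_j),\quad\text{with equality on }X_j.\tag{3}$$

*Step 4: The score.* Extend $\psi_\theta$ to $\Psi_\theta\in N_{\alpha_j^\theta}$. By Step 2, there is $g_\theta\in N_{\alpha_j^\theta}$ with
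$$\Big(\prod_{h\in J\setminus\{j\}}M_{\alpha_h^\theta}\Big)g_\theta=\Psi_\theta.$$
Put $y_J=\sum_{h\in J}z_h$ and $g_J(y_J)=\sum_\theta g_\theta(\langle\theta,y_J\rangle)$. This function is bounded on $\sum_{h\in J}Z_h$. Given $z_j$, its expectation is the left side of (3). Given $z_h$ with $h\in J\setminus\{j\}$, its expectation is zero, as one sees by averaging first over $j$'s draw.

Finally, let $\nu$ be the law of $\sum_{h\notin J}z_h$. Lemma 3 with $K=\emptyset$ gives a bounded $g$ with $M_\nu g=g_J$ on $\sum_{h\in J}Z_h$. This is the required score. ∎

### A.2 The Folk Theorem

We need two preliminary facts.

**Lemma 5 (Review blocks).** *Let $x\in F$ and $\epsilon>0$. For all large $T$ there is a $T$-period profile whose expected average payoff is within $\epsilon$ of $x$ in each coordinate, and against which no LLM $j$ can obtain an expected average above $\max(x_j,v_j^\infty)+\epsilon$.*

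*Proof.* Let $\xi=\epsilon/4$. Approximate $x$ by the average payoff of a finite cycle of pure profiles, and apply Lemma 1 with $J=L$ to each of them. This gives attributable profiles $\alpha^1,\dots,\alpha^n$ whose average payoff is within $2\xi$ of $x$ in each coordinate.

Let $g_j^s$ be the negative of the score for $\varphi(z_j)=U_j(\alpha^s)-U_j(z_j,\alpha^s_{-j})$. Then
$$\mathbb E_{\alpha^s}[g_j^s\mid z_j]\ge U_j(z_j,\alpha^s_{-j})-U_j(\alpha^s).\tag{4}$$
Also, $g_j^s$ has mean zero if nobody deviates, or if only some $h\ne j$ does.

The LLMs cycle through the $\alpha^s$ and add up each LLM's scores. They stop cycling when some total exceeds $\xi T$, and *accuse* the least-indexed such LLM $l$. For the remaining periods, the others repeat a fixed finite-horizon profile that holds $l$ to an average of at most $v_l^\infty+\xi$, while $l$ plays a fixed meta-action. Let $T'\le T$ be the number of cycling periods. The constants in $O(\cdot)$ below depend neither on $T$ nor on the deviation.

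Suppose at most $j$ deviates. The total of each $h\ne j$ is a martingale with bounded increments. By Doob's $L^2$ inequality, $h$ is accused with probability $O(1/T)$. If nobody deviates, this holds for every LLM, so the expected average payoff is within $2\xi+O(1/T)$ of $x$.

The total of $j$ at time $T'$ is at most $\xi T+O(1)$. By (4), its expected payoff in the cycling periods is therefore at most $\mathbb E[T'](x_j+2\xi)+\xi T+O(1)$. Its expected payoff afterwards is at most $\mathbb E[T-T'](v_j^\infty+\xi)+O(1)$, since wrong accusations contribute $O(T)\cdot O(1/T)$. Its expected average is thus at most $\max(x_j,v_j^\infty)+3\xi+O(1/T)$. ∎

**Lemma 6.** *If $j$ is aligned with another LLM, then $U_j$ is a polynomial function of $y$ alone.*

*Proof.* Let $U_j=cU_{j'}+d$ with $c>0$ and $j'\ne j$. If $p_i^j\in\{0,1\}$, the role-$i$ term of (1) depends only on $y$. Otherwise choose $h\ne j$ with $p_i^h>0$.

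Take $y$ with positive coordinates, and split it among the LLMs in proportion to their shares. In role $i$, let $j$ move a small mass $s>0$ from $a$ to $a'$, and let $h$ move the same mass from $a'$ to $a$. The aggregate is unchanged. So $U_j$ changes by $D=s\,(u_i(a',y_{-i})-u_i(a,y_{-i}))$, $U_h$ changes by $-D$, and no other utility changes.

Alignment gives $D=-cD$ if $h=j'$, and $D=0$ otherwise. In both cases $D=0$. By continuity, $u_i(a,y_{-i})$ is independent of $a$ for every $y$. The role-$i$ term of (1) is then $p_i^ju_i(a,y_{-i})$ for any fixed $a$. ∎

**Proof of Lemma 2.** Fix $(S,\lambda)$. Let
$$G(z)=\langle\lambda,U(z)-r\rangle,\qquad V_\lambda=\{t\in V:\langle\lambda,t\rangle=0\}.$$
Since $r+4\eta\lambda\in F$, we have $\max G\ge4\eta$.

Call $j$ *free* if some $t^j\in V_\lambda$ has $j$-th coordinate $1$, and *tied* otherwise. Let $J$ be the set of free LLMs. If $j$ is tied, every vector in $V_\lambda$ has $j$-th coordinate zero. Therefore
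$$w_j-r_j=\lambda_j\langle\lambda,w-r\rangle\ \text{ for all }w\in r+V,\qquad\text{and so}\qquad U_j=r_j+\lambda_jG.\tag{5}$$
As $U_j$ is not constant, $0<|\lambda_j|\le1$. Let $P$ and $Q$ be the sets of tied LLMs with $\lambda_j>0$ and $\lambda_j<0$, respectively. Two members of the same set are aligned, and members of different sets are opposed.

*Reduction to the tied LLMs.* It suffices to specify everything in the plan except $f$, with $\alpha_J$ attributable and (P3) satisfied, together with a bounded $b:Y\to\mathbb R$ such that
$$\begin{aligned}&\mathbb E_\alpha[G+b]=0,\qquad b(y)\le-\eta\ \text{ for all non-clearing }y,\\ &\mathbb E_\alpha[\lambda_j(G+b)+e_j\mid z_j]\le0\ \text{ for all tied }j\in S\text{ and all }z_j.\end{aligned}\tag{6}$$

To see this, let $g_j$, for $j\in J$, be the score given by Lemma 1 for
$$\varphi_j(z_j)=\mathbb E_\alpha[U_j+\lambda_jb]-\mathbb E_\alpha[U_j+\lambda_jb+e_j\mid z_j].$$
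This function has mean zero because $e=0$ almost surely under $\alpha$. Let $t^0=r-\mathbb E_\alpha[U+b\lambda]$, which lies in $V_\lambda$ by (6). Set
$$f(y)=b(y)\lambda+t^0+\sum_{j\in J}g_j(y)\,t^j.$$

Then $\langle\lambda,f\rangle=b$, which gives (P2). The scores have mean zero, so $\mathbb E_\alpha[U+f]=r$. For tied $j$ we have $U_j+f_j=r_j+\lambda_j(G+b)$, so (6) gives the inequality in (P1). For free $j$, the other LLMs' scores have mean zero given any $z_j$. Hence
$$\mathbb E_\alpha[U_j+f_j+e_j\mid z_j]\le\mathbb E_\alpha[U_j+\lambda_jb]+t^0_j=r_j.$$

We now establish (6) in four cases.

*Case 1: $Q\cap S=\emptyset$.* Let $z^*$ maximize $G$, and take $\alpha_J$ attributable and close to $z_J^*$. Let the tied LLMs play a pure profile that maximizes the expectation of $G$ given $\alpha_J$. If $\alpha_J$ is close enough, $G(\alpha)\ge3\eta$. Use a plain plan with the constant $b=-G(\alpha)$. Every tied suspect lies in $P$ and cannot raise $G$, so (6) holds.

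*Case 2: some $l\in Q\cap S$ has $r_l\ge v_l+4\eta$, and no two tied LLMs are aligned.* Then $Q=\{l\}$ and $|P|\le1$. Round a nearly optimal mixed punishment of $l$ to a simple one, and apply Lemma 1 to its $J$-components. This gives $\alpha_{-l}$, with $\alpha_J$ attributable, such that $U_l(z_l,\alpha_{-l})\le r_l-3\eta$ for all $z_l$. By (5), $G(z_l,\alpha_{-l})\ge3\eta$ for all $z_l$.

If $P=\emptyset$, let $l$ play a pure best response. If $P=\{j\}$, hold $\alpha_J$ fixed and consider the zero-sum game in which $j$ maximizes $G$ and $l$ minimizes it. It has a mixed saddle point, by the minimax theorem for continuous payoffs on compact sets. Its value is at least $3\eta$, since $\alpha_j$ guarantees that much. Because $G$ is a polynomial, only finitely many moments of each strategy matter. By Carathéodory's theorem, the saddle point can therefore be taken finitely supported. Let $j$ and $l$ play it.

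In both subcases, every tied LLM best responds and $G(\alpha)\ge3\eta$. A plain plan with $b=-G(\alpha)$ satisfies (6).

*Case 3: some $l\in Q\cap S$ has $r_l\ge\mathrm{IR}_l+4\eta$, and two tied LLMs are aligned.* By Lemma 6 and (5), $G$ is a continuous function of $y$. Let $z^*_{-l}$ attain the pure minmax of $l$, and fix any $z_l^*$. The tied LLMs play according to $z^*$. Put
$$x^*=\sum_{j\in J}z_j^*,\qquad K=Z_l+\sum_{j\notin J,\ j\ne l}z_j^*,\qquad K'=\sum_{j\notin J}Z_j.$$
By (5), $G\ge4\eta$ on $K+x^*$. Let $H_1=\min(0,G-2\eta)$ on $Y$, and $H_1=0$ elsewhere. Then $H_1$ vanishes on $K+x^*$.

Take $\alpha_J$ attributable and close to $z_J^*$. Let $\nu$ be the law of $\sum_{j\in J}z_j$, and let $q=1-\nu(x^*)$, which can be made as small as we like. Then $|M_\nu H_1|\le q\|H_1\|$ on $K$.

On bounded functions, $M_\nu$ differs from translation by $x^*$ by an operator of norm at most $2q$. So it has an inverse of norm at most $1/(1-2q)$. Define
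$$H_0=H_1-M_\nu^{-1}\big(\mathbf 1_K\cdot M_\nu H_1\big).$$
Then $M_\nu H_0=0$ on $K$. Also $\|H_0-H_1\|\le q\|H_1\|/(1-2q)\le\eta$ for small $q$, so $H_0\le G-\eta$ on $Y$. Lemma 3 gives a bounded $H$ with $M_\nu H=0$ on $K'$ and $H=H_0$ on $K+I_\nu$.

Use a clearing plan in which the aggregates outside $K+I_\nu$ clear $l$. They cannot occur when everyone except $l$ follows $\alpha$. Set $b=H-G$, so that $b\le-\eta$ at non-clearing aggregates. Whatever the tied LLMs play, their sum $s$ lies in $K'$, and the expectation of $G+b$ is $M_\nu H(s)=0$. Thus (6) holds.

*Case 4: $P=\emptyset\ne Q$, and $r_l\ge v_l^\infty+4\eta$ for all $l\in Q$.* Let $z^*$ maximize $G$. The tied LLMs play according to $z^*$. Take $\alpha_J$ attributable and so close to $z_J^*$ that $G(\alpha)\ge3\eta$. Put $b=-G(\alpha)$.

Let $\Sigma$ be the finite support of $y$ under $\alpha$, and let $\pi>0$ be the least probability of a point of $\Sigma$. The aggregates outside $\Sigma$ trigger a block. If $l\in Q$ plays $z_l^*+c$ with $c\ne0$, the law of $y$ is shifted by $c$. A point of $\Sigma$ maximizing $\langle c,\cdot\rangle$ is shifted out of $\Sigma$. So the block is triggered with probability at least $\pi$.

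By (5), $U_l(z^*)\le r_l-4\eta|\lambda_l|$ for $l\in Q$. Apply Lemma 5 with $x=U(z^*)$ and $\epsilon=\eta\min_{l\in Q}|\lambda_l|$. The resulting block holds each $l\in Q$ to an expected average of at most $r_l-3\eta|\lambda_l|$. Choose its length $T$ so large that $\pi T\eta|\lambda_l|\ge B$ for all $l\in Q$. For $y\notin\Sigma$, set
$$e_l(y)=-T\eta|\lambda_l|\quad(l\in Q),\qquad e_j(y)=TB\quad(j\in J).$$
A deviation raises the expectation of $\lambda_lG$ by at most $B$ and lowers that of $e_l$ by at least $B$. So (6) holds.

It remains to check (P3). For $j\in J$ it holds because $w\in F$. For $l\in Q$, (5) gives $w_l\ge r_l-\eta|\lambda_l|$. Hence
$$\mathbb E\sum_{t=1}^T\delta^t\big(U_l(z^t)-w_l\big)\le-2T\eta|\lambda_l|+TB(1-\delta^T),$$
which is at most $-T\eta|\lambda_l|$ for $\delta$ close to $1$.

Cases 1–3 cover part (a) of Theorem 1, since $v\le\mathrm{IR}$. Cases 1 and 2 cover part (b), and use only plain plans. Cases 1 and 4 cover part (c). ∎

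**Proof of Theorem 1.** *The state is well defined.* Let $C$ bound $|w-r+f(y)|$ over all states, all aggregates and the finitely many plans used. Then $|w'-w|\le\kappa C$. For small $\kappa$, there are three possibilities.

- If $y$ clears $l$, then $|w'-r|\le\rho_S+\kappa C\le\rho_{S\setminus\{l\}}$.
- If $y$ clears no one and $w$ lies in none of the chosen neighborhoods, then $w'\in W_S$, because such $w$ are bounded away from the boundary.
- Otherwise (2) applies, and $|w'-r|^2\le\rho_S^2-\kappa\rho_S^2+\kappa^2C^2\le\rho_S^2$.

Take $\delta$ close enough to $1$ for these statements and for (P3) to hold for all plans used.

*Incentives.* The update rule gives
$$(1-\delta)U(z)+\delta w'=w+(1-\delta)\big(U(z)+f(y)-r\big).\tag{7}$$
If a block $z^1,\dots,z^T$ intervenes, then
$$(1-\delta)\sum_{t=1}^T\delta^tU(z^t)+\delta^{T+1}w'=\delta w'+(1-\delta)\sum_{t=1}^T\delta^t\big(U(z^t)-w'\big).\tag{8}$$

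Let $j$ use any strategy while the others conform. By the definition of a clearing plan, $j$ is almost surely never removed from $S$. Let $0=t_0<t_1<\cdots$ be the periods in which step 1 is carried out, and let $w^n$ be the promise at $t_n$. Define
$$R_n=(1-\delta)\sum_{t<t_n}\delta^tU_j(z^t)+\delta^{t_n}w_j^n.$$
Condition on the full history before $t_n$ and on $j$'s meta-action $z_j$ at $t_n$. By (7), (8) and (P3), the expectation of $R_{n+1}-R_n$ is at most
$$\delta^{t_n}(1-\delta)\,\mathbb E_\alpha[U_j+f_j+e_j-r_j\mid z_j].$$
By (P1), this is nonpositive. So $R_n$ is a bounded supermartingale that starts at $r_j$ and converges to $j$'s realized discounted payoff. Therefore $j$ obtains at most $r_j$.

If everyone conforms, almost surely no block is triggered. The equality in (P1) then makes $R_n$ a martingale, so $j$ obtains exactly $r_j$. The profile is thus a Nash equilibrium with payoff $r$.

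In part (b), all plans are plain. The strategies are then public, and every sequence of aggregates leads to a state $(L,w)$ with $w\in W_L$. The same argument, started from that state, shows that the continuation is a Nash equilibrium with payoff $w$. So the profile is a PPE. ∎

### A.3 The Characterization

**Lemma 7.** *If some $\sigma_{-j}$ holds the $\delta$-discounted payoff of $j$ to at most $c$, then $v_j^\infty\le c+3B\sqrt{1-\delta}$.*

*Proof.* We may assume $c<\max U_j$, since otherwise the claim is trivial. Then $|U_j-c|\le B$. Moreover, some $h\ne j$ has more than one meta-action, since otherwise $j$ could obtain $\max U_j$. So $p_i^h>0$ for a role $i$ with at least two actions. Fix $a\in A_i$.

In a *lottery period*, $h$ draws $z_h(i,a)$ uniformly from $[0,p_i^h]$ and completes its meta-action in a fixed way. The other opponents of $j$ play fixed meta-actions. The fractional part of $y(i,a)/p_i^h$ is then uniform, conditionally on the past and on $z_j$.

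Let $n=\lceil(1-\delta)^{-1/2}\rceil$. The opponents play in *runs*. In each run they start $\sigma_{-j}$ afresh. After every $n$ ordinary periods they insert a lottery period, which is omitted from the histories given to $\sigma_{-j}$. The run continues if the fractional part is below $\delta^n$. Otherwise a new run begins. A run has expected length $(n+1)/(1-\delta^n)$.

Fix a strategy of $j$ and the history at the start of a run. The run reaches its ordinary period $t\ge0$ with probability $\delta^{n\lfloor t/n\rfloor}$. Conditionally on this, ordinary play up to $t$ is distributed as under $(\sigma_j',\sigma_{-j})$. Here $\sigma_j'$ is the strategy that privately simulates the lottery periods conditional on continuation, and it does not depend on $t$.

Let $m_t$ be the expectation of $U_j(z^t)-c$ under $(\sigma_j',\sigma_{-j})$. By hypothesis, $\sum_t\delta^tm_t\le0$. So the expected sum of $U_j-c$ over the ordinary periods of the run is
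$$\sum_t\delta^{n\lfloor t/n\rfloor}m_t\le B\sum_t\big(\delta^{n\lfloor t/n\rfloor}-\delta^t\big)\le Bn.$$
The lottery periods add at most $B/(1-\delta^n)$. The ratio of the total to the expected length is at most
$$B(1-\delta^n)+\frac B{n+1}\le3B\sqrt{1-\delta}.$$

Put $c'=c+3B\sqrt{1-\delta}$. We have shown that the sum of $U_j-c'$ over a run has nonpositive conditional expectation. Add this up over the runs that begin in the first $T$ periods. The last of them overshoots by at most $(n+1)/(1-\delta^n)$ periods in expectation. Hence $v_j^T\le c'+O(1/T)$, and the lemma follows. ∎

**Proof of Theorem 2.** All discounted payoff vectors lie in the compact convex set $F$.

(a) If $r$ is approximately sustainable, then $r\in F$. For each $\epsilon>0$ and all large $\delta$, Lemma 7 applies with $c=r_j+2\epsilon$. Hence $r\ge v^\infty$.

Conversely, let $r\in F_{\ge v^\infty}$. Repeat forever the block of Lemma 5 for $x=r$ and a tolerance $\xi$, restarting it each time. Discounting changes the average over a block by an amount that tends to zero uniformly as $\delta\to1$. So for large $\delta$, each $j$ receives within $2\xi$ of $r_j$, and no deviation gives it more than $r_j+2\xi$. Since $\xi$ is arbitrary, $r$ is approximately sustainable.

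(b) In a PPE, the opponents' current meta-actions are independent given the past, with laws determined by the public history. By choosing a myopic best response from a fine finite subset of $Z_j$, LLM $j$ secures $v_j$ in every period, up to an arbitrarily small error. So all PPE payoffs lie in $F_{\ge v}$.

By convexity and the hypothesis, $\{r\in\operatorname{ri}F:r>v\}$ is dense in $F_{\ge v}$. For each $\epsilon>0$, choose from it a finite $\epsilon$-net of $F_{\ge v}$. By Theorem 1(b), all points of the net are PPE payoffs for large $\delta$.

(c) By Lemma 7, every Nash equilibrium payoff satisfies $r_j\ge v_j^\infty-3B\sqrt{1-\delta}$ for all $j$. By compactness, these payoffs approach $F_{\ge v^\infty}$ uniformly. The other direction follows from Theorem 1(c), as in (b). ∎

### A.4 Boundary Payoffs and Examples

**Proof of Claim 1.** We use the following lemma (Fudenberg and Maskin 1991; Mailath and Samuelson 2006, Lemma 3.7.2). Fix finitely many payoff vectors and $\xi>0$. For $\delta$ close to $1$, every point $r$ of their convex hull is the discounted average of a deterministic sequence of them, all of whose continuation averages are within $\xi$ of $r$.

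Write $r$ as a convex combination of finitely many vectors $U(z)$, and take $\xi=\frac12\min_j(r_j-r_j')$. The LLMs follow the resulting sequence of pure profiles. At the first unexpected aggregate, they switch to the equilibrium with payoff $r'$.

Every unilateral deviation changes the aggregate. It gains at most $(1-\delta)B$ and loses at least $\delta\xi$, so it is unprofitable for large $\delta$. If the equilibrium with payoff $r'$ is a PPE, so is the whole profile. ∎

**Proof of Claim 2.** Directly, $\mathrm{IR}=(-\frac12,-\frac12,-1)$. The set $F$ contains the affinely independent points $0$, $(\frac12,0,-\frac12)$, $(0,\frac12,-\frac12)$ and $(-1,2,-2)$. By Theorem 2(b), $0$ is a limit of PPE payoffs.

Suppose a Nash equilibrium has payoff $0$. Since $U_3\le0$, it must prescribe $d_1=d_2=t_1=t_2=0$ almost surely in the first period. For $j\in\{1,2\}$, consider the following deviation. LLM $j$ plays $d_j=\frac12$ in that period. It then follows its equilibrium strategy as if it had played $0$ and observed the resulting aggregate.

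The two deviations induce the same law of play from the second period on. Since $U_1+U_2\ge0$ everywhere, the two deviation payoffs sum to at least $1-\delta$. One of the deviations is therefore profitable, a contradiction.

Finally, suppose pure-strategy PPE exist, and let $m$ be the infimum of the total payoff of LLMs 1 and 2 over them. In the first period of such an equilibrium, either LLM can add $c=\frac12-\max(d_1,d_2)$ defectors. The two deviations give the same aggregate, hence the same continuation. Their payoffs sum to at least
$$(1-\delta)(d_1+d_2+2c)+\delta m\ge\tfrac12(1-\delta)+\delta m.$$
The equilibrium total is at least this large. Taking the infimum gives $m\ge\frac12$. ∎

**Proof of Claim 3.** The utilities $U_1$ and $U_2$ are nonnegative, and each can be forced to zero by another LLM. The set $F$ contains the tetrahedron with vertices $(0,0,0)$, $(1,1,0)$, $(0,1,-1)$ and $(1,0,-1)$. Its interior contains $(\frac12,\frac12,-t)$ for $0<t<1$.

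Let $\pi_a$ be the probability that roles 1–3 all play $a$. A best response gives LLM 3 the payoff $-\min(\pi_0,\pi_1)$. Under pure meta-actions, the three roles act independently, so $\pi_0\pi_1\le4^{-3}$. Under mixed meta-actions, roles 1 and 2 may be correlated, but role 3 is independent of them, so $\pi_0\pi_1\le4^{-2}$. Fair coins attain both bounds with $\pi_0=\pi_1$. Thus $\mathrm{IR}_3=-\frac18$ and $v_3=-\frac14$.

Splitting role 4 evenly guarantees LLM 3 at least $-\frac12$. For the reverse bound, LLMs 1 and 2 draw independent fair bits $(b_s)_{s\ge1}$ and $(b_s')_{s\ge1}$. In the first period, they put masses $\sum_sb_s4^{-s}$ and $\sum_sb_s'4^{-s}$ on action $1$ of role 5. Both masses are at most $\frac13$, so this is feasible.

The aggregate reveals exactly the sums $b_s+b_s'$. Almost surely, infinitely many of these equal $1$. The bits $b_s$ at those positions are known to LLMs 1 and 2, and are independent and fair given the aggregate. In each later period, roles 1–3 all play the next such bit. LLM 3 then receives $-\frac12$ in expectation, whatever it does. Hence $v_3^T\le-\frac{T-1}{2T}$, and $v_3^\infty=-\frac12$. ∎
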